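# Classification Results on the Complexity of Reasoning with Infinitary Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the complexity of reasoning with propositional disjunctive programs depends on the arities of rules when heads and bodies may be infinite. For every class of countable programs given by upper bounds on arities, the existence of an answer set is either guaranteed or complete, under continuous reductions, for one of eight pointclasses ranging from $\Pi^0_1$ to $\Sigma^1_2$. The top level is reached by normal programs with infinite bodies. It is also reached by programs with infinite heads that have no negation, no constraints and at most one atom per body. Below the top level every program has countably many or continuum many answer sets, while at the top level this statement is independent of ZFC. We also classify skeptical and credulous reasoning and the existence of supported models for countable programs. Finally, we prove a trichotomy for programs of uncountable size $\kappa$, assuming that $\kappa^{<\kappa}=\kappa$ and that no cardinal $\le\kappa$ is weakly compact.

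## 1 Introduction

For finite propositional programs, the existence of an answer set (the *EAS problem*) is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Truszczyński (2011) determined what happens when one restricts the *arities* of rules, that is, the lengths of the head, the positive body and the negative body. Each restriction leaves a problem that is in P, NP-complete or $\Sigma_2^P$-complete. His schema includes *superarities* such as $[\infty,1,0]$, but he stresses that they only abbreviate sets of finite arities.

In this paper we ask what becomes of the classification when infinite arities are taken literally. Infinite rules are by now a standard tool. Stable models are defined for infinitary formulas (Truszczyński 2012), and such formulas give the semantics of the input language of the grounder *gringo* (Gebser et al. 2015).

We show that for countable programs there are exactly nine possibilities, and we characterize each in terms of arities (Theorem 1). They are provably distinct, and they do not follow the order of the finite classification. For instance, a finite program made of disjunctive facts and rules $a_0|a_1|\ldots\leftarrow b$ always has an answer set. With infinite heads, programs of this form are as hard as arbitrary ones (Lemma 9). The classification also determines how many answer sets a program can have (Theorem 2), and it extends to skeptical and credulous reasoning and to supported models (Theorems 3 and 4). For programs of suitable uncountable size, such as $\aleph_1$ under the continuum hypothesis, we obtain a trichotomy (Theorem 5).

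Infinite programs with *finite* rules are well understood. Their EAS problem is $\Sigma^1_1$-complete in the normal case (Marek, Nerode and Remmel 1994), and disjunction does not raise this bound (Eiter and Gottlob 1997; see also Gerlach, Carral and Hecher 2024). Bezem, Grabmayer and Walicki (2012) proved $\Sigma^1_1$-completeness for kernels of digraphs, that is, for the arity $[1,0,1]$. Horn rules with infinite bodies are the classical inductive definitions (Aczel 1977). Schlipf (1987) showed that the existence of a countable minimal model of a first-order sentence is $\Sigma^1_2$-complete. Thus, the level $\Sigma^1_2$ is to be expected for unrestricted infinitary programs. Our contribution is the complete classification, including the small fragments that already reach that level. To our knowledge, the question has not been considered before.

## 2 Preliminaries

Until Section 7, atoms are natural numbers. We give them mnemonic names and assume that fresh atoms are available. A *rule* is an expression
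$$a_0|a_1|\ldots\leftarrow b_0,b_1,\ldots,\mathit{not}\ c_0,\mathit{not}\ c_1,\ldots$$
in which each of the three lists is finite or has length $\omega$. Its *arity* is the triple of these lengths. A rule is *proper* if its head is nonempty, and is a *constraint* otherwise. The rule of arity $[0,0,0]$ is the *empty rule*.

A *program* is an $\omega$-sequence whose terms are rules or blanks. We usually treat it as a set, and write $\overline P$ for the set of proper rules of $P$. A program is *positive* if it does not contain *not*. It is *Horn* if, in addition, each head has exactly one atom. A Horn program $P$ has a least model $LM(P)$.

A set $M$ of atoms satisfies the rule above if it contains some $a_i$, omits some $b_i$ or contains some $c_i$. The *reduct* $P^M$ consists of the rules with no $c_i$ in $M$, stripped of their negative bodies. The set $M$ is an *answer set* of $P$ if it is a minimal model of $P^M$. A positive constraint that holds in $M$ holds in all subsets of $M$. Hence, $M$ is an answer set if and only if it is a model of $P$ and a minimal model of $\overline P^M$.

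We use the schema of Truszczyński (2011) with one more value. Let $\mathcal A$ be the set of triples over
$$0<1<2<\cdots<\infty<\omega .$$
Thus, the bound $\infty$ allows every finite length, and $\omega$ also allows infinite lists. We write $\alpha\preceq\beta$ if $\alpha_i\le\beta_i$ for $i=1,2,3$, and $\alpha_1=0$ implies $\beta_1=0$. A set $\Delta\subseteq\mathcal A$ *admits* $\alpha$ if $\alpha\preceq\beta$ for some $\beta\in\Delta$. We write $\Theta\preceq\Delta$ if $\Delta$ admits every member of $\Theta$. The class $\mathcal F(\Delta)$ consists of the programs all of whose rules have arities admitted by $\Delta$. Clearly, $\Theta\preceq\Delta$ implies $\mathcal F(\Theta)\subseteq\mathcal F(\Delta)$.

We code a program by an element of $\omega^\omega$ that records, for each term, whether it is blank, its three lengths and its entries. Each $\mathcal F(\Delta)$ is then closed, and the relation "$N$ is a model of $P^M$" is Borel.

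All pointclasses are boldface, and we refer to Kechris (1995) for their standard properties. The EAS problem for $\mathcal F(\Delta)$ is *in* $\Gamma$ if the set of programs in $\mathcal F(\Delta)$ with an answer set belongs to $\Gamma$. It is *$\Gamma$-hard* if each $\Gamma$-subset of $2^\omega$ is the preimage of that set under a continuous map into $\mathcal F(\Delta)$. It is *$\Gamma$-complete* if both hold. By the definition of answer sets, it is always in $\Sigma^1_2$.

We write $\Sigma^1_1\wedge\Pi^1_1$ for the class of sets $A\cap C$, and $(\Sigma^1_1\vee\Pi^1_1)_\delta$ for the class of sets $\bigcap_n(A_n\cup C_n)$, where $A,A_n$ are analytic and $C,C_n$ are coanalytic. In the list
$$\Pi^0_1,\quad\Pi^0_2,\quad\Pi^0_3,\quad\Pi^1_1,\quad\Sigma^1_1,\quad\Sigma^1_1\wedge\Pi^1_1,\quad(\Sigma^1_1\vee\Pi^1_1)_\delta,\quad\Sigma^1_2\tag{1}$$
no class is contained in an earlier one. This is standard for the first six. The sixth has a universal set and so is not closed under complements, while the seventh contains the complements of its members. Finally, the seventh is contained in $\Pi^1_2$, and $\Sigma^1_2$ is not.

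In reductions, we represent the two literals of a propositional variable $y$ by atoms $y$ and $y'$, and write $l'$ for the dual of a literal $l$. A *clause* is a set of literals. An *assignment* contains exactly one literal of each variable, and satisfies the clauses that it meets. We reserve *input* variables $v_0,v_1,\ldots$ and call all others *auxiliary*. For a partial function $u$ from $\omega$ to $2$, let
$$V(u)=\{v_i\mid u(i)=1\}\cup\{v_i'\mid u(i)=0\}.$$
We consider trees whose nodes are pairs $t=(u,\sigma)$ with $u\in2^n$ and $\sigma\in\omega^n$, and we set $V(t)=V(u)$. The node $t$ *agrees* with $x\in2^\omega$ if $V(t)\subseteq V(x)$. An *$x$-branch* is an infinite branch all of whose nodes agree with $x$.

**Lemma 1.** *For every analytic $A\subseteq2^\omega$ there are a nonempty tree $T$ and a countable set $\varphi$ of countable clauses such that the following are equivalent: $x\in A$; $T$ has an $x$-branch; some assignment containing $V(x)$ satisfies $\varphi$.*

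Proof: The tree is the usual normal form of an analytic set. Take a variable $y_t$ for each $t\in T$. Let $\varphi$ contain the clause $\{y_t\mid t\text{ is on level }n\}$ for each $n$, the clause $\{y_s',y_t'\}$ for incomparable $s$ and $t$, and the clause $\{y_t',l\}$ for $l\in V(t)$. An assignment containing $V(x)$ satisfies $\varphi$ precisely when the nodes $t$ with $y_t$ true form an $x$-branch. $\Box$

## 3 The Case of Countable Programs

We begin with upper bounds. The first concerns positive programs with finite heads, for which minimality does not affect existence.

**Lemma 2.** *Let $P$ be a positive program with finite heads. The intersection of a nonempty chain of models of $P$ is a model, and every model contains an answer set. Moreover:*

1. *every program in $\mathcal F(\{[\infty,\omega,0]\})$ has an answer set;*
2. *if $\Delta$ is $\{[\infty,\omega,0],[0,0,0]\}$ or $\{[\infty,\infty,0],[0,\infty,0]\}$, the EAS problem for $\mathcal F(\Delta)$ is in $\Pi^0_1$;*
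3. *if $\Delta=\{[\infty,\omega,0],[0,\omega,0]\}$, it is in $\Sigma^1_1$.*

Proof: If the intersection contains the body of a rule, every member of the chain meets the head. As the head is finite, so does the intersection. By Zorn's lemma, every model contains a minimal one.

It remains to decide whether $P$ has a model, which is a $\Sigma^1_1$ condition. If $P$ has no constraints, the set of all atoms is a model. This gives (1), and shows that in the first case of (2) we only need to check that no term is the empty rule. In the second case all rules are finite. By compactness, $P$ has a model if and only if each finite initial segment does, and this is a closed condition. $\Box$

Next, we consider Horn programs with constraints.

**Lemma 3.** *The EAS problem for $\mathcal F(\Delta)$ is in:*

1. *$\Pi^0_1$, if $\Delta=\{[0,\omega,\omega]\}$;*
2. *$\Pi^0_2$, if $\Delta=\{[1,\infty,0],[0,\infty,\omega]\}$;*
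3. *$\Pi^0_3$, if $\Delta=\{[1,\infty,0],[0,\omega,\omega]\}$;*
4. *$\Pi^1_1$, if $\Delta=\{[1,\omega,0],[0,0,\omega]\}$;*
5. *$\Sigma^1_1\wedge\Pi^1_1$, if $\Delta=\{[1,\omega,0],[0,\omega,0],[0,0,\omega]\}$;*
6. *$(\Sigma^1_1\vee\Pi^1_1)_\delta$, if $\Delta=\{[1,\omega,0],[0,\omega,\omega]\}$.*

Proof: The only candidate for an answer set is $L=LM(\overline P)$. It is an answer set if and only if, for every constraint of $P$, (a) some atom of the positive body is not in $L$, or (b) some atom of the negative body is in $L$.

In case (1), $L=\emptyset$, so we require that every constraint have a nonempty positive body. In cases (2) and (3) derivations are finite, so "$a\in L$" is an open condition on $P\in\mathcal F(\Delta)$. Hence (b) is open, while (a) is closed in case (2) and $\Sigma^0_2$ in case (3).

In general, $a\in L$ says that $a$ belongs to all models of $\overline P$. Hence (a) is $\Sigma^1_1$ and (b) is $\Pi^1_1$, which gives (6). In case (5) only one of (a) and (b) is relevant to each constraint, and in case (4) only (b) is. Both $\Sigma^1_1$ and $\Pi^1_1$ are closed under countable intersections, so the bounds follow. $\Box$

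For two further classes the minimality test is Borel. The first part of the next lemma adapts the result of Eiter and Gottlob (1997) on finite rules.

**Lemma 4.** *If $\Delta$ is one of:*

1. *$\{[\infty,\infty,\omega],[0,\omega,\omega]\}$*
2. *$\{[\omega,0,\omega],[\infty,1,\omega],[0,\omega,\omega]\}$*

*then the relation "$M$ is an answer set of $P\in\mathcal F(\Delta)$" is Borel. Hence, the EAS problem for $\mathcal F(\Delta)$ is in $\Sigma^1_1$.*

Proof: Let $M$ be a model of $P$ and let $a\in M$. It suffices to express by a Borel condition that $\overline P^M$ has no model contained in $M\setminus\{a\}$.

(1) We need to say that the program $\overline P^M\cup\{\leftarrow b\mid b\notin M\setminus\{a\}\}$ has no model. Its rules are finite. By compactness, this holds if and only if some finite subset has no model.

(2) Let $N_0=M\setminus\{a\}$. Obtain $N_{j+1}$ from $N_j$ by deleting each atom $b$ that is the body of a rule of $\overline P^M$ whose head misses $N_j$. Let $N=\bigcap_jN_j$. By induction, every model of $\overline P^M$ contained in $N_0$ is contained in $N$. If $b\in N$, the head of each rule with body $b$ meets every $N_j$. Being finite, it meets $N$. Thus, $N$ satisfies all rules with nonempty bodies.

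It follows that no model is contained in $N_0$ if and only if $N$ misses the head of some rule of $\overline P^M$ with an empty body. Since $N$ is a Borel function of $(P,M,a)$, the assertion follows. $\Box$

We now turn to lower bounds, starting with the Borel levels.

**Lemma 5.** *The EAS problem for $\mathcal F(\Delta)$ is:*

1. *$\Pi^0_1$-hard, if $\Delta=\{[0,0,0]\}$;*
2. *$\Pi^0_2$-hard, if $\Delta=\{[1,0,0],[0,0,1]\}$;*
3. *$\Pi^0_3$-hard, if $\Delta=\{[1,0,0],[0,\omega,0]\}$.*

Proof: Given an open set $O$, a continuous reduction can include a rule $r$ exactly when $x\in O$. It reserves $\omega$ terms for $r$, and fills the $n$th of them if all extensions of $x{\restriction}n$ lie in $O$.

For the complement of an open set $O$, include the empty rule when $x\in O$. For $\bigcap_iO_i$, with $O_i$ open, include the fact $a_i$ when $x\in O_i$, and add all constraints $\leftarrow\mathit{not}\ a_i$. For $\bigcap_i\bigcup_jF_{ij}$, with $F_{ij}$ closed, include the fact $a_{ij}$ when $x\notin F_{ij}$, and add all constraints $\leftarrow a_{i0},a_{i1},\ldots$ $\Box$

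The next lemma rests on the classical inductive definition of well-foundedness.

**Lemma 6.** *The EAS problem for $\mathcal F(\Delta)$ is:*

1. *$\Pi^1_1$-hard, if $\Delta=\{[1,\omega,0],[0,0,1]\}$;*
2. *$\Sigma^1_1$-hard, if $\Delta=\{[1,\omega,0],[0,1,0]\}$;*
3. *$\Sigma^1_1\wedge\Pi^1_1$-hard, if $\Delta=\{[1,\omega,0],[0,1,0],[0,0,1]\}$;*
4. *$(\Sigma^1_1\vee\Pi^1_1)_\delta$-hard, if $\Delta=\{[1,\omega,0],[0,1,1]\}$.*

Proof: Let $A$ be analytic, with a tree $T$ as in Lemma 1. Let $H_A$ contain, for each $t\in T$, the rules
$$w_t\leftarrow(w_s: s\text{ is a child of }t),\qquad w_t\leftarrow l'\quad(l\in V(t)).$$
Viewing $V(x)$ as a set of facts, we claim that
$$LM(H_A\cup V(x))=V(x)\cup\{w_t\mid\text{no $x$-branch passes through }t\}.\tag{2}$$
The right-hand side is clearly a model. Conversely, if a model omits $w_t$, then $t$ agrees with $x$ and the model omits $w_s$ for some child $s$ of $t$. Iterating, we obtain an $x$-branch through $t$. This proves (2).

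Let $w_A$ be the atom of the root. By (2), it is derived if and only if $x\notin A$, and in that case all atoms $w_t$ are derived. We now take the facts $V(x)$, a copy of $H_A$ with its own atoms $w_t$ for each analytic set involved, and the following constraints:

1. $\leftarrow\mathit{not}\ w_A$, for the set $2^\omega\setminus A$;
2. $\leftarrow w_A$, for the set $A$;
3. $\leftarrow w_A$ and $\leftarrow\mathit{not}\ w_B$, for the set $A\setminus B$;
4. $\leftarrow w_{A_n},\mathit{not}\ w_{B_n}$ for all $n$, for the set $\bigcap_n(A_n\cup(2^\omega\setminus B_n))$.

In each case the least model satisfies the constraints exactly when $x$ belongs to the set. $\Box$

We need four more sources of $\Sigma^1_1$-hardness. The first two reductions below adapt those of Truszczyński (2011), and part (3) is known (Bezem et al. 2012). Part (4) has no finite counterpart.

**Lemma 7.** *If $\Delta$ is one of:*

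1. *$\{[2,0,0],[0,\omega,0]\}$*
2. *$\{[2,0,0],[0,0,1]\}$*
3. *$\{[1,0,1]\}$*
4. *$\{[\omega,0,0]\}$*

*then the EAS problem for $\mathcal F(\Delta)$ is $\Sigma^1_1$-hard.*

Proof: Let $A$ and $\varphi$ be as in Lemma 1, and let $\psi=\varphi\cup\{\{l\}\mid l\in V(x)\}$. Then $\psi$ is satisfiable if and only if $x\in A$. We index the added clauses by the variables $v_i$, so that the programs below depend continuously on $x$.

(1) Take $y|y'\leftarrow$ for each variable $y$, and $\leftarrow(l':l\in c)$ for each $c\in\psi$. The minimal models of the proper rules are the assignments, and the constraints select those that satisfy $\psi$.

(2)–(4) We use the following programs, where $y$ ranges over variables, $c$ over $\psi$, $l$ over $c$, and $n$ over $\omega$:
$$\begin{array}{llll}
(2)& y|y'\leftarrow & a_c|l\leftarrow & \leftarrow\mathit{not}\ a_c\\
(3)& y\leftarrow\mathit{not}\ y',\ \ y'\leftarrow\mathit{not}\ y\quad & a_c\leftarrow\mathit{not}\ l\quad & a_c\leftarrow\mathit{not}\ a_c\\
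(4)& y|y'\leftarrow & a_{c,n}|l\leftarrow & a_{c,n}|a_{c,n+1}|\ldots\leftarrow
\end{array}$$
Given a satisfying assignment, let $M$ consist of the *false* literals and all atoms $a_c$ (respectively, $a_{c,n}$). Then $M$ is a model. Each of its atoms is the only element of $M$ in the head of some rule of the reduct with an empty body. Hence, $M$ is an answer set.

Conversely, let $M$ be an answer set and let $L$ be the set of literals outside $M$. Then $L$ contains no dual pair. Suppose that a clause $c$ misses $L$. In cases (2) and (3), $a_c\in M$ and $M\setminus\{a_c\}$ is a model of the reduct. In case (4), $M$ contains $a_{c,n}$ for infinitely many $n$, and deleting one of these atoms leaves a model. This contradicts minimality. Thus, $L$ meets all clauses and extends to a satisfying assignment. $\Box$

The tails of an infinite sequence have no minimal transversal. This standard example, used in part (4), also allows positive rules to do the work of the constraint $\leftarrow\mathit{not}\ w$.

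**Lemma 8.** *Let $Q$ be a positive program, $w$ an atom, and $Z=\{z_0,z_1,\ldots\}$ a set of fresh atoms. Extend $Q$ by the rules*
$$z_n|z_{n+1}|\ldots\leftarrow\qquad\text{and}\qquad z_n\leftarrow w\qquad(n<\omega).$$
*The answer sets of the resulting program are the sets $M\cup Z$, where $M$ is a minimal model of $Q$ containing $w$.*

Proof: Every model of the new program contains infinitely many atoms of $Z$. If it omits $w$, any one of them can be deleted. Thus, a minimal model has the form $M\cup Z$, where $M$ is a model of $Q$ disjoint from $Z$ and $w\in M$. Since $N\cup Z$ is a model whenever $N$ is a model of $Q$, the set $M$ is minimal.

Conversely, let $M$ be a minimal model of $Q$ containing $w$, and let $N\subseteq M\cup Z$ be a model of the new program. Then $N\setminus Z$ is a model of $Q$, so it equals $M$. Hence $w\in N$, and so $Z\subseteq N$. $\Box$

We can now identify the classes of the highest complexity. Cases (1)–(3) below use the saturation technique of Eiter and Gottlob (1995), and case (1) is their construction with infinite bodies.

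**Lemma 9.** *If $\Delta$ is one of:*

1. *$\{[2,0,0],[1,\omega,0],[0,0,1]\}$*
2. *$\{[\omega,0,0],[1,2,0]\}$*
3. *$\{[\omega,1,0]\}$*
4. *$\{[1,\omega,0],[1,0,1]\}$*

*then the EAS problem for $\mathcal F(\Delta)$ is $\Sigma^1_2$-hard. Moreover, every coanalytic $C\subseteq2^\omega$ is homeomorphic to the set of answer sets of a program in $\mathcal F(\Delta)$.*

Proof: Let $C$ be coanalytic and let $\xi$ be a partial function from $\omega$ to $2$. We construct a program in $\mathcal F(\Delta)$ whose answer sets are the sets $V(x)$ with $\xi\subseteq x\in C$, each extended by the same fixed set of auxiliary atoms. Once the domain of $\xi$ is fixed, the program depends on $\xi$ only through the facts $V(\xi)$.

Both assertions follow from this construction. For the second, take $\xi=\emptyset$. For the first, write a $\Sigma^1_2$ set as the projection of some $C$ to the even coordinates, and let $\xi$ place the input on these coordinates.

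Let $A=2^\omega\setminus C$, with $T$ and $\varphi$ as in Lemma 1.

(1)–(3) Let $K$ be a set of atoms other than input literals, and let $w\in K$. Call a positive program $S$ a *test* if each of its heads meets $K$ and, for every $x$,
$$x\in A\iff S\text{ has a model }N\text{ with }V(x)\subseteq N\subseteq V(x)\cup(K\setminus\{w\}).$$
Given a test, let
$$Q=V(\xi)\cup\{v_i|v_i'\leftarrow\ :\ i\notin\operatorname{dom}\xi\}\cup S\cup\{a\leftarrow w\ :\ a\in K\}.$$
Each set $V(x)\cup K$ with $x\supseteq\xi$ is a model of $Q$, and every model containing $w$ includes one of these sets. The models properly contained in $V(x)\cup K$ are exactly the sets $N$ in the definition of a test. Hence, the minimal models of $Q$ containing $w$ are the sets $V(x)\cup K$ with $\xi\subseteq x\in C$.

We remove the other minimal models by the constraint $\leftarrow\mathit{not}\ w$ in case (1), and by Lemma 8 in cases (2) and (3). It remains to find tests of the right arities.

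In case (1), $K$ consists of $w$ and the auxiliary literals of $\varphi$. The test is
$$y|y'\leftarrow\quad(y\text{ auxiliary}),\qquad w\leftarrow(l':l\in c)\quad(c\in\varphi).$$
A model $N$ as above includes an assignment containing $V(x)$. That assignment satisfies $\varphi$, since $w\notin N$. Conversely, a satisfying assignment containing $V(x)$ is such a model.

In case (2), $K$ is the same. The test is
$$w\leftarrow y,y'\quad(y\text{ auxiliary}),\qquad w|l_0|l_1|\ldots\leftarrow\quad(\{l_0,l_1,\ldots\}\in\varphi).$$
The models $N$ are the sets of literals that contain $V(x)$, have no dual pair and meet every clause. One exists if and only if $x\in A$.

In case (3), $K=\{w\}\cup\{p_t\mid t\in T\}$. The test contains the fact $p_r$, where $r$ is the root. For each node $t$, with children $s_0,s_1,\ldots$ (possibly none), it also contains
$$w|p_{s_0}|p_{s_1}|\ldots\leftarrow p_t,\qquad w|l\leftarrow p_t\quad(l\in V(t)).$$
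A model $N$ contains $p_r$. Whenever it contains $p_t$, the node $t$ agrees with $x$ and has a child $s$ with $p_s\in N$. Thus, $T$ has an $x$-branch. Conversely, an $x$-branch $b$ gives the model $V(x)\cup\{p_t\mid t\in b\}$.

(4) Take the facts $V(\xi)$, the program $H_A$ from Lemma 6, and the rules
$$v_i\leftarrow\mathit{not}\ v_i',\quad v_i'\leftarrow\mathit{not}\ v_i\quad(i\notin\operatorname{dom}\xi),\qquad f\leftarrow w_A,\qquad f\leftarrow\mathit{not}\ f.$$
Every answer set contains $f$, and its input literals form a set $V(x)$ with $x\supseteq\xi$. The reduct with respect to any such set is $V(x)\cup H_A\cup\{f\leftarrow w_A\}$. By equation (2), its least model contains $f$ if and only if $x\in C$. In that case, the least model is $V(x)\cup\{f\}\cup\{w_t\mid t\in T\}$. $\Box$

These bounds match, and together they give the main result.

**Theorem 1.** *Let $\Delta\subseteq\mathcal A$.*

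*(A) If $\Delta\preceq\{[\infty,\omega,0]\}$, then every program in $\mathcal F(\Delta)$ has an answer set.*

*(B) Otherwise, if*

1. *$\Delta\preceq\{[\infty,\omega,0],[0,0,0]\}$, or*
2. *$\Delta\preceq\{[\infty,\infty,0],[0,\infty,0]\}$, or*
3. *$\Delta\preceq\{[0,\omega,\omega]\}$,*

*then the EAS problem for $\mathcal F(\Delta)$ is $\Pi^0_1$-complete.*

*(C) Otherwise, if $\Delta\preceq\{[1,\infty,0],[0,\infty,\omega]\}$, it is $\Pi^0_2$-complete.*

*(D) Otherwise, if $\Delta\preceq\{[1,\infty,0],[0,\omega,\omega]\}$, it is $\Pi^0_3$-complete.*

*(E) Otherwise, if $\Delta\preceq\{[1,\omega,0],[0,0,\omega]\}$, it is $\Pi^1_1$-complete.*

*(F) Otherwise, if*

1. *$\Delta\preceq\{[\infty,\infty,\omega],[0,\omega,\omega]\}$, or*
2. *$\Delta\preceq\{[\omega,0,\omega],[\infty,1,\omega],[0,\omega,\omega]\}$, or*
3. *$\Delta\preceq\{[\infty,\omega,0],[0,\omega,0]\}$,*

*it is $\Sigma^1_1$-complete.*

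*(G) Otherwise, if $\Delta\preceq\{[1,\omega,0],[0,\omega,0],[0,0,\omega]\}$, it is $\Sigma^1_1\wedge\Pi^1_1$-complete.*

*(H) Otherwise, if $\Delta\preceq\{[1,\omega,0],[0,\omega,\omega]\}$, it is $(\Sigma^1_1\vee\Pi^1_1)_\delta$-complete.*

*(I) Otherwise, it is $\Sigma^1_2$-complete.*

Proof: Part (A) and the upper bounds follow from Lemmas 2–4. For each $\Delta$ outside (A), we find a part whose displayed condition holds (part (I) has none), together with a set $\Theta\preceq\Delta$ from Lemma 5, 6, 7 or 9 that is hard for the class of that part. No earlier part can then apply, since no class in the list (1) is contained in an earlier one.

If $\Delta$ satisfies a condition of (B) but not (A), it admits $[0,0,0]$, and Lemma 5(1) applies. So, we assume that $\Delta$ satisfies no condition of (B).

*Case 1: $\Delta$ admits $[\omega,0,0]$.* If it also admits $[1,2,0]$ or $[\omega,1,0]$, Lemma 9 applies. Otherwise, (F2) holds and Lemma 7(4) applies. From now on, all heads are finite.

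*Case 2: $\Delta$ admits $[1,0,1]$, or both $[2,0,0]$ and $[0,0,1]$.* If it also admits $[1,\omega,0]$, Lemma 9 applies. Otherwise, (F1) holds and Lemma 7(2) or 7(3) applies. From now on, all proper rules are positive.

*Case 3: $\Delta$ admits $[2,0,0]$.* Then it does not admit $[0,0,1]$, so (F3) holds. As (B1) fails, $\Delta$ admits $[0,1,0]$. As (B2) fails, it admits $[0,\omega,0]$ or $[1,\omega,0]$. Thus, Lemma 7(1) or 6(2) applies. From now on, $\Delta\preceq\{[1,\omega,0],[0,\omega,\omega]\}$.

*Case 4: $\Delta$ admits $[1,\omega,0]$.* If it admits $[0,1,1]$, we use (H) and Lemma 6(4). Otherwise, the condition of (G) holds. As (B1) fails, $\Delta$ admits $[0,1,0]$ or $[0,0,1]$. If it admits both, we use (G) and Lemma 6(3). If it admits only the first, we use (F3) and Lemma 6(2). If it admits only the second, we use (E) and Lemma 6(1).

*Case 5: none of the above.* The condition of (D) holds and, as (B3) fails, $\Delta$ admits $[1,0,0]$. If it admits $[0,\omega,0]$, Lemma 5(3) applies. Otherwise, the condition of (C) holds. As (B2) fails, $\Delta$ admits $[0,0,1]$, and Lemma 5(2) applies. $\Box$

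## 4 The Number of Answer Sets

The boundary of part (I) has a second description, which does not mention complexity. To obtain it we need a separate argument for positive programs with finite heads. Their EAS problem is in $\Sigma^1_1$, but the program $Q$ in the proof of Lemma 9(1) shows that their answer sets need not form an analytic set.

**Lemma 10.** *A countable positive program with finite heads has countably many or $2^{\aleph_0}$ answer sets.*

Proof: Suppose that the program has uncountably many minimal models. Its set $X$ of models is a $G_\delta$ subset of $2^\omega$, and so a Polish space. By a *cone* we mean a closed set $\{N\in X\mid M\subseteq N\}$, where $M$ is a minimal model.

Let $O$ be the union of the basic open subsets of $X$ that are covered by countably many cones, and let $Y=X\setminus O$. The set $O$ is covered by countably many cones, and each cone contains just one minimal model. Hence, $Y$ is a nonempty Polish space. Each cone is nowhere dense in $Y$. Indeed, if $B$ is a basic open set and $B\cap Y$ lies in a cone, then $B$ is covered by countably many cones, and so $B\cap Y=\emptyset$.

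We define Borel maps $g_n:Y\to X$, starting with $g_0(N)=N$. By the Jankov–von Neumann theorem, a Borel relation has a selector on its domain that is measurable with respect to the $\sigma$-algebra generated by the analytic sets (Kechris 1995, 18.1). Hence, there is a Baire measurable map $h:Y\to X$ such that $h(N)$ is a model contained in $g_n(N)\setminus\{n\}$ if one exists, and $h(N)=g_n(N)$ otherwise. The restriction of $h$ to some dense $G_\delta$ set $D_n\subseteq Y$ is continuous (Kechris 1995, 8.38). Let $g_{n+1}$ equal $h$ on $D_n$ and $g_n$ elsewhere.

For $N\in D=\bigcap_nD_n$, let $g(N)=\bigcap_ng_n(N)$. By Lemma 2, $g(N)$ is a model contained in $N$. It is minimal: if a model contained in $g(N)$ omits the atom $n$, then so does $g_{n+1}(N)$, and hence so does $g(N)$.

Thus, $g[D]$ is an analytic set of minimal models whose cones cover $D$. By the Baire category theorem, it is uncountable. Every uncountable analytic set has size $2^{\aleph_0}$. $\Box$

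**Theorem 2.** *Let $\Delta\subseteq\mathcal A$, and consider the statement that every program in $\mathcal F(\Delta)$ has countably many or $2^{\aleph_0}$ answer sets.*

*(A) If $\Delta$ falls under one of the parts (A)–(H) of Theorem 1, the statement holds.*

*(B) Otherwise, it is independent of ZFC, provided ZFC is consistent.*

Proof: (A) Every program in question is covered by Lemma 3, 4 or 10. In the first case it has at most one answer set. In the second its answer sets form a Borel set, which is countable or has size $2^{\aleph_0}$. In the third we apply Lemma 10.

(B) The statement follows from the continuum hypothesis. On the other hand, if $\aleph_1^L=\aleph_1$, there is an uncountable coanalytic set without a perfect subset, and such a set has size $\aleph_1$ (Jech 2003, Chapter 25). By Lemma 9, some program in $\mathcal F(\Delta)$ then has exactly $\aleph_1$ answer sets. After adding $\aleph_2$ Cohen reals to $L$, we have $\aleph_1^L=\aleph_1<2^{\aleph_0}$, and the statement fails. $\Box$

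## 5 Skeptical and Credulous Reasoning

A program *credulously* entails a literal if the literal holds in some answer set, and *skeptically* if it holds in all of them. Given $P$ and an atom $a$, let EAS$^-$ ask for an answer set omitting $a$, and let EAS$^+$ ask for one containing $a$. These two problems and their complements cover both forms of entailment. We assume that $\Delta$ admits $[1,0,0]$, since otherwise only $\emptyset$ can be an answer set.

**Theorem 3.** *Let $\Delta\subseteq\mathcal A$ admit $[1,0,0]$.*

*(A) The EAS$^-$ problem for $\mathcal F(\Delta)$ is complete for the class that Theorem 1 assigns to $\Delta\cup\{[0,1,0]\}$.*

*(B) If $\Delta\not\preceq\{[\infty,\infty,0],[0,\infty,0]\}$, the EAS$^+$ problem for $\mathcal F(\Delta)$ is complete for the class that Theorem 1 assigns to $\Delta\cup\{[0,0,1]\}$.*

*(C) If $\Delta\preceq\{[\infty,\infty,0],[0,\infty,0]\}$, the EAS$^+$ problem is $\Sigma^0_2$-complete when $\Delta$ admits $[2,0,0]$. Otherwise, it is complete for intersections of an open and a closed set when $\Delta$ admits $[0,0,0]$, and $\Sigma^0_1$-complete when it does not.*

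Proof: The upper bounds in (A) and (B) follow by adding $\leftarrow a$ and $\leftarrow\mathit{not}\ a$, respectively. For the lower bounds, let $\Theta$ be the hard set that the proof of Theorem 1 finds for the enlarged set of arities. If $\Theta\preceq\Delta$, we ask about a fresh atom $a$, which in (B) we add as a fact. So, let $\Theta\not\preceq\Delta$.

(A) The set $\Theta$ comes from Lemma 5(1), 6(2) or 6(3). In the first reduction, we replace the empty rule by the fact $a$. In the other two, we drop the single constraint $\leftarrow w_A$ and ask about $w_A$.

(B) Here $\Delta$ does not admit $[0,0,1]$. By the assumption, it admits one of $[\omega,0,0]$, $[1,0,1]$, $[0,\omega,0]$ and $[1,\omega,0]$. Hence, the enlarged set does not fall under parts (A)–(C) of Theorem 1, and $\Theta$ comes from Lemma 6(1), 6(3), 9(1) or 7(2). The first three reductions use a single constraint of arity $[0,0,1]$. We drop it and ask about its atom. In the last case the class is $\Sigma^1_1$, so by Lemma 9(1), $\Delta$ does not admit $[1,\omega,0]$. Thus, $\Delta$ itself admits one of the other sets of Lemma 7, and we use that set as $\Theta$.

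(C) This part involves only finite rules, and its first claim goes back to Chomicki and Subrahmanian (1990). The atom $a$ belongs to a minimal model if and only if, for some finite set $F$, the program $P\cup\{\leftarrow b\mid b\in F\}$ has a model and all its models contain $a$. One direction follows from Lemma 2. For the other, apply compactness to the atoms outside a minimal model containing $a$. By compactness again, this condition is $\Sigma^0_2$.

To reduce a union $\bigcup_nF_n$ of closed sets, take all rules $a|b_n\leftarrow$ and include the fact $b_n$ when $x\notin F_n$. Without disjunction, the problem asks whether $a\in LM(\overline P)$, which is open, and whether $P$ has a model, which is closed and is automatic without constraints. Hardness follows by including the fact $a$ and the empty rule conditionally, as in Lemma 5. $\Box$

## 6 The Case of Supported Models

A model $M$ of $P$ is *supported* if each $a\in M$ is the only element of $M$ in the head of some rule whose body holds in $M$. This condition is Borel, so the existence of a supported model (the *ESPM problem*) is always in $\Sigma^1_1$.

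Every answer set $M$ is supported, since for $a\in M$ the set $M\setminus\{a\}$ violates a rule of the reduct. It follows that the ESPM and EAS problems coincide in two situations:

- **S1.** The program is positive and has finite heads. By Lemma 2, both problems ask for a model.
- **S2.** All proper rules have empty positive bodies. The supporting rules then become disjunctive facts in the reduct, so supported models are answer sets.

**Theorem 4.** *Let $\Delta\subseteq\mathcal A$. If $\Delta$ falls under one of the parts (A)–(D) of Theorem 1 and $\{[1,1,0],[0,0,1]\}\not\preceq\Delta$, then the ESPM and EAS problems for $\mathcal F(\Delta)$ coincide. Otherwise, the ESPM problem for $\mathcal F(\Delta)$ is $\Sigma^1_1$-complete.*

Proof: In parts (A)–(D), proper rules are positive and have finite heads. If $\Delta$ does not admit $[0,0,1]$, then S1 applies. If it does not admit $[1,1,0]$, then S2 applies.

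Next, let $\Delta$ admit both arities. We use the familiar connection between greatest fixpoints and infinite branches (cf. Blair 1982). Let $A$ and $T$ be as in Lemma 1, and let $r$ be the root. Take the constraint $\leftarrow\mathit{not}\ p_r$, and the rule $p_t\leftarrow p_s$ whenever $s$ is a child of $t$ that agrees with $x$. In a supported model, following supports from $p_r$ produces an $x$-branch. Conversely, the atoms of an $x$-branch form a supported model. Hence, the problem is $\Sigma^1_1$-hard.

Finally, let $\Delta$ fall under one of the parts (E)–(I). By the proof of Theorem 1, it admits the set of Lemma 6(1), the set of Lemma 6(2), or a set from Lemma 7. The first possibility was just treated. In the other two, $\Sigma^1_1$-hardness transfers by S1 and S2, respectively. $\Box$

## 7 The Case of Uncountable Programs

In this section, $\kappa$ is an uncountable cardinal such that $\kappa^{<\kappa}=\kappa$ and no uncountable cardinal $\le\kappa$ is weakly compact. An example is $\aleph_1$ under the continuum hypothesis.

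Atoms are now ordinals below $\kappa$, programs are $\kappa$-sequences, and the length of a list may be any cardinal $\le\kappa$. Entries of the triples in $\Delta$ are such cardinals or $\infty$, and we write $\mathcal F_\kappa(\Delta)$ for the resulting class.

We use the standard definitions of generalized descriptive set theory (Friedman, Hyttinen and Kulikov 2014). Basic open subsets of $\kappa^\kappa$ and $2^\kappa$ fix an initial segment of length less than $\kappa$. Borel sets are generated by complements and unions of size $\kappa$. The $\Sigma^1_1$ sets are the projections of closed sets or, equivalently, of Borel sets. The $\Sigma^1_2$ sets are the projections of their complements. Universal sets show that $\Delta^1_1\subsetneq\Sigma^1_1\subsetneq\Sigma^1_2$.

The lower bounds rest on the fact that countable clauses still suffice.

**Lemma 11.** *For every $\Sigma^1_1$ set $A\subseteq2^\kappa$ there is a set $\varphi$ of at most $\kappa$ countable clauses such that $x\in A$ if and only if some assignment containing $V(x)$ satisfies $\varphi$.*

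Proof: The set $A$ is the projection of the set of branches of length $\kappa$ of a tree with at most $\kappa$ nodes. Thus, the construction of Lemma 1 gives at most $\kappa$ clauses, each of size at most $\kappa$. We shorten them in two steps. Each step replaces a clause $c$ by at most $\kappa$ clauses with fresh variables, so that an assignment extends to one satisfying the new clauses exactly when it satisfies $c$.

First, let $|c|=\kappa$. As $\kappa$ is not weakly compact, $2^\kappa$ is homeomorphic to $\kappa^\kappa$ (Hung and Negrepontis 1973; Lücke, Motto Ros and Schlicht 2016, Corollary 2.3). Hence, $2^\kappa$ has a partition into nonempty open sets $O_l$, $l\in c$. Introduce variables for the coordinates of a point $z\in2^\kappa$. Whenever all extensions of $s\in2^{<\kappa}$ lie in $O_l$, take the clause "$z$ does not extend $s$, or $l$". These clauses have size less than $\kappa$. Together they say that the literal $l$ with $z\in O_l$ is true.

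Second, let $\aleph_0<|c|<\kappa$. We use a standard ultrafilter device. Introduce a variable $u_B$ for each $B\subseteq c$, and take the clauses
$$\neg u_\emptyset,\qquad u_B\vee u_{c\setminus B},\qquad u_{\bigcap_nB_n}\vee\bigvee_{n<\omega}\neg u_{B_n},\qquad\neg u_{\{l\}}\vee l$$
for all $B,B_n\subseteq c$ and $l\in c$. There are $2^{|c|}\le\kappa$ of them. The first three kinds say that the sets $B$ with $u_B$ true form a countably complete ultrafilter on $c$. A nonprincipal one would yield a measurable, and hence weakly compact, cardinal $\le|c|$ (Jech 2003, Chapter 10). So, the ultrafilter is generated by a singleton $\{l\}$, and the remaining clauses say precisely that $l$ is true. $\Box$

**Theorem 5.** *Let $\kappa$ be uncountable, with $\kappa^{<\kappa}=\kappa$ and no weakly compact cardinal $\le\kappa$.*

*(A) If*

1. *$\Delta\preceq\{[\infty,\kappa,0],[0,0,0]\}$, or*
2. *$\Delta\preceq\{[\infty,\infty,0],[0,\infty,0]\}$, or*
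3. *$\Delta\preceq\{[1,\kappa,0],[0,\kappa,\kappa]\}$,*

*then the EAS problem for $\mathcal F_\kappa(\Delta)$ is in $\Delta^1_1$.*

*(B) Otherwise, if*

1. *$\Delta\preceq\{[1,\kappa,\kappa],[0,\kappa,\kappa]\}$, or*
2. *$\Delta\preceq\{[\kappa,1,\kappa],[0,\kappa,\kappa]\}$, or*
3. *$\Delta\preceq\{[\infty,\kappa,0],[0,\kappa,0]\}$, or*
4. *$\Delta\preceq\{[\infty,\infty,\kappa],[0,\kappa,\kappa]\}$,*

*it is $\Sigma^1_1$-complete.*

*(C) Otherwise, it is $\Sigma^1_2$-complete.*

Proof: Membership in $\Sigma^1_2$ is immediate. The proofs of Lemmas 2 and 4(1) apply unchanged and give the upper bounds for (A1), (A2), (B3) and (B4).

For the remaining upper bounds, we note that well-foundedness of a relation on $\kappa$ is Borel, since only $\kappa^\omega=\kappa$ descending sequences must be excluded. Let $Q$ be a Horn program. A model $N$ of $Q$ equals $LM(Q)$ if and only if there is a well-founded relation such that each $a\in N$ is the head of a rule whose body atoms lie in $N$ and precede $a$. Hence, "$N=LM(Q)$" is $\Sigma^1_1$. This gives (B1). It also gives (A3), where the least model witnesses both positive and negative answers.

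For (B2), let $M$ be a model of $P$ and let $a\in M$. Let $Q_a$ be the Horn program whose facts are the atoms outside $M\setminus\{a\}$, and which has the rule $b\leftarrow h_0,h_1,\ldots$ for each rule $h_0|h_1|\ldots\leftarrow b$ of $\overline P^M$. The models of $Q_a$ are the complements of those subsets of $M\setminus\{a\}$ that satisfy all rules of $\overline P^M$ with nonempty bodies. Thus, $M$ is an answer set if and only if, for each $a\in M$, the set $LM(Q_a)$ includes the head of a rule of $\overline P^M$ with an empty body. The at most $\kappa$ witnesses can be combined into one, so this condition is $\Sigma^1_1$.

We turn to lower bounds. The constructions in Lemmas 7, 8, 9(1) and 9(2) do not depend on the number of clauses or variables. By Lemma 11, they apply to $\mathcal F_\kappa$ with the same arities. We need two variants.

(i) The set $\{[2,0,0],[1,\omega,0],[0,1,0]\}$ is $\Sigma^1_1$-hard. In Lemma 7(1), give all constraints a fresh head $w$ and add $\leftarrow w$.

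(ii) The set $\{[2,0,0],[1,\omega,0],[1,0,1]\}$ is $\Sigma^1_2$-hard. In Lemma 9(1), replace $\leftarrow\mathit{not}\ w$ by $f\leftarrow w$ and $f\leftarrow\mathit{not}\ f$. Every model contains $f$, so its reduct is $Q\cup\{f\leftarrow w\}$. The answer sets are therefore the sets $M\cup\{f\}$, where $M$ is a minimal model of $Q$ containing $w$.

Suppose that no condition of (A) holds. If $\Delta$ admits $[\omega,0,0]$ or $[1,0,1]$, Lemma 7 applies. Otherwise, since (A3) fails, it admits $[2,0,0]$. If it also admits $[0,0,1]$ or $[0,\omega,0]$, Lemma 7 applies again. If not, then $\Delta\preceq\{[\infty,\kappa,0],[0,\infty,0]\}$. As (A1) and (A2) fail, $\Delta$ admits $[0,1,0]$ and $[1,\omega,0]$, and (i) applies. This proves (B).

Finally, suppose that no condition of (B) holds. As (B1) and (B2) fail, $\Delta$ admits $[2,0,0]$ and $[1,2,0]$. If it admits $[\omega,0,0]$, Lemma 9(2) applies. Otherwise, all heads are finite. Since (B4) fails, $\Delta$ admits $[1,\omega,0]$. Since (B3) fails, it admits $[0,0,1]$ or $[1,0,1]$. Thus, Lemma 9(1) or (ii) applies. $\Box$

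The assumption on weak compactness cannot simply be dropped. If $\kappa$ is weakly compact, every unsatisfiable set of $\kappa$ countable clauses has an unsatisfiable subset of size less than $\kappa$. The argument of Lemma 4(1) then places the EAS problem for $\mathcal F_\kappa(\{[\omega,0,0],[1,2,0]\})$ in $\Sigma^1_1$.

## 8 Discussion

The table compares our results with the finite classification of Truszczyński (2011). A star allows every length available in the given setting, and $\kappa$ is as in Section 7. Entries other than "trivial", P and $\Delta^1_1$ denote completeness.

| Arities | Finite | Countable | Size $\kappa$ |
|---|---|---|---|
| $[*,0,0]$ | trivial | $\Sigma^1_1$ | $\Sigma^1_1$ |
| $[*,1,0]$ | trivial | $\Sigma^1_2$ | $\Sigma^1_1$ |
| $[*,*,0]$ | trivial | $\Sigma^1_2$ | $\Sigma^1_2$ |
| $[1,*,0],[0,*,*]$ | P | $(\Sigma^1_1\vee\Pi^1_1)_\delta$ | $\Delta^1_1$ |
| $[1,*,*]$ | NP | $\Sigma^1_2$ | $\Sigma^1_1$ |
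| all finite arities | $\Sigma_2^P$ | $\Sigma^1_1$ | $\Sigma^1_1$ |

Two effects account for the most visible changes. Infinite heads can prevent a model from containing a minimal one, and Lemma 8 turns this into a substitute for negation. In addition, well-foundedness is $\Pi^1_1$-complete for countable relations, although it is easy for finite ones and Borel at $\kappa$. This is why the second and fifth rows reach the second level only in the countable column.

The separations need no complexity-theoretic assumption. For instance, no Borel translation maps one of the four classes of Lemma 9 to countable programs with finite rules while preserving the existence of answer sets. Likewise, by Lemmas 4(2) and 7(4), the countable hypergraphs with a minimal transversal form a complete analytic set, and so have no Borel characterization. Banakh and van der Zypen (2018) characterize the hereditary version of this property, in the dual language of covers.

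Two questions remain. One is the full classification at and above a weakly compact cardinal, where different infinite lengths may behave differently. The other is the effect of requiring that each atom occur in only finitely many rules, a restriction that several of our reductions violate.
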